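# Regret of Incentivized Exploration with Stochastic Covariates: A One-Step Contraction Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems must learn about new products from users who follow their own interests. Li, Cheng and Dai proposed the two-stage algorithm RCB for this problem and bounded its regret by $T_{\rm cold}+\tilde O(\sqrt{Kd(T-T_{\rm cold})})$. Existing proofs compare the true and estimated regret of every policy, in both directions and through all epochs. We replace this comparison by one number per covariate: the largest amount by which an arm's prediction error exceeds a quarter of its true gap. This number controls the regret, and one use of the AM–GM inequality shows that it contracts between epochs. The proof takes about a page, covers every offline oracle, and improves the constants. It gives the stated bound under the same two premises as the original proof. Separately, we show that one of these premises fails when there are many arms, and prove what holds in that case.

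## 1. Introduction

A platform learns about a product only when users agree to try it, and a myopic user has little reason to experiment. Li, Cheng and Dai (2026), henceforth LCD, study this problem when each user arrives with a random covariate. Their algorithm RCB begins with a cold start that samples each of the $K$ arms $N$ times. It then plays arms with probabilities inversely related to their predicted gaps, refitting the predictor in doubling epochs. Their main result (LCD, Theorem 2) states that, with probability at least $1-\delta$,

$$
\mathcal R(T)\le T_{\rm cold}+\tilde O\Big(\sqrt{Kd\,(T-T_{\rm cold})}\Big). \tag{1}
$$

Their proof follows Simchi-Levi and Xu (2022) through nine lemmas. It represents the algorithm as a distribution over all policies, bounds the error in each policy's estimated value, and proves two regret comparisons by simultaneous induction. Qin and Zhang (2026) remove the policy space by working at a fixed context, but keep the value estimate and the two-sided comparison. Table 1 summarizes the differences.

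*Table 1. Proofs for inverse gap sampling with an offline oracle.*

| Proof | Works with | Maintained across epochs | Separate off-policy value bound |
|---|---|---|---|
| Simchi-Levi and Xu; LCD | all policies, with a product measure on them | two inequalities for each policy | yes |
| Qin and Zhang | action distributions at one context | two inequalities for each distribution | yes |
| **This paper** | the $K$ arms at one context | one number | no |

Our contributions are as follows.

1. **A shorter proof.** We track
$$\Phi=\max_a\big\{|\text{prediction error of }a|-\tfrac14(\text{true gap of }a)\big\}.$$
True gaps do not change between epochs, so $\Phi$ satisfies a closed linear recursion. Appendix C contains the whole argument. Its only outside tool is the Azuma–Hoeffding inequality.

2. **No loss of strength.** Theorem 1 gives (1) under the two premises used in LCD's proof, which we state in §4.1. It needs neither their Assumptions 1–4 nor their restriction to a finite covariate space. Their leading constant $206$ becomes $92$.

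3. **The status of the premises.** Dropping the premise on the cold start multiplies $T_{\rm cold}$ by $1+O(1/K)$. We verify the premise on the oracle rate for ridge regression in a range that includes $K\le d$. For many arms, both this premise and the rate in (1) can fail (Proposition 1). With LCD's numerical tuning and Gaussian priors, we recover the stated rate for the Bayesian regret and every $K$ (Theorem 2).

LCD's incentive result (their Theorem 1) is a separate statement, which we do not reprove. As in their regret analysis, users follow the recommendations.

**Notations.** We write $[K]=\{1,\dots,K\}$, $u_+=\max(u,0)$ and $\|w\|_V^2=w^\top Vw$. The symbol $\mathbb E_x$ averages over a fresh covariate with everything else held fixed. The notation $\tilde O$ hides logarithms of $T,K,d,1/\delta$. As in LCD, it also hides the noise level $\sigma$ and the eigenvalue bound $\phi_0$ of §4.3.

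## 2. Problem Formulation

There are $K\ge2$ arms, with parameters $\beta_1,\dots,\beta_K\in\mathbb R^d$ drawn from a prior. Round $t$ has two steps.

1. A user arrives with covariate $x_t\sim\mathcal P_X$, and the platform recommends an arm $a_t$.
2. The platform observes $y_t(a_t)$, where $y_t(a)=\mu(x_t,a)+\eta_{t,a}\in[0,1]$ and $\mu(x,a)=x^\top\beta_a$.

Given $\beta$, the pairs $(x_t,y_t)$ are i.i.d., and the noise is centered, $\sigma$-subgaussian and independent of the covariates. We use LCD's normalization $\|x\|\le1$, $\|\beta_a\|\le1$.

Let $a^*(x)$ maximize $\mu(x,\cdot)$. The true gaps and the regret are

$$
\Delta(x,a)=\mu(x,a^*(x))-\mu(x,a),\qquad
\mathcal R(T)=\sum_{t=1}^T\big[y_t(a^*(x_t))-y_t(a_t)\big].
$$

This is the regret bounded in LCD's proof. Their Bayesian regret uses the posterior-optimal arm as comparator, so it is at most $\mathbb E\,\mathcal R(T)$.

> **Key challenge.** The oracle is accurate only under the sampling rule that produced its data. The next rule may favor an arm that was rarely played. One must show that a rarely played arm has a true gap large enough to absorb its prediction error.

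## 3. Algorithms

### 3.1. Cold Start Stage

RCB recommends the arm with the highest prior mean until some arm has $N$ samples. After that, with probability $1/L$ it recommends the arm with the highest prior mean among those with fewer than $N$ samples. Otherwise it makes a greedy recommendation, which is not counted as a sample.

The stage ends at time $T_{\rm cold}\ge KN$, when every arm has $N$ samples. LCD choose $N$ and $L$ from the incentive budget, and our upper bounds hold for any choice. We write $T'=T-T_{\rm cold}$.

### 3.2. Exploitation Stage

The remaining rounds form epochs $m=m_0,m_0+1,\dots$ of lengths $n_m=2^{m-1}$, where $m_0=\lceil2+\log_2N\rceil$. Thus $2N\le n_{m_0}<4N$. Let $m(t)$ be the epoch of round $t$.

An offline oracle fits the predictor $\hat\mu_{m_0}$ to the cold-start data, and fits $\hat\mu_{m+1}$ to the data of epoch $m$.

**Definition 1** (LCD, Definition 2). The oracle has error bound $\mathcal E_\delta(n)$ if the following holds for every kernel $p$. Given $n$ i.i.d. samples $(x,a,y(a))$ with $a\sim p(\cdot\mid x)$, it returns $\hat\mu$ such that, with probability at least $1-\delta$,
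$$
\mathbb E_x\sum_a p(a\mid x)\big(\hat\mu(x,a)-\mu(x,a)\big)^2\le\mathcal E_\delta(n).
$$

Fix a positive nonincreasing sequence $\mathcal E_m\ge\mathcal E_{\delta/(2m^2)}(n_{m-1})$, and set $\gamma_m=4\sqrt{K/\mathcal E_m}$. LCD's proof uses the same confidence levels and the same monotonicity.

Let $b_m(x)$ maximize $\hat\mu_m(x,\cdot)$, and let $\hat\Delta_m(x,a)=\hat\mu_m(x,b_m(x))-\hat\mu_m(x,a)$. In epoch $m$, RCB plays each $a\ne b_m(x)$ with probability
$$
p_m(a\mid x)=\frac1{K+\gamma_m\hat\Delta_m(x,a)}.
$$
The remaining probability, which is at least $1/K$, goes to $b_m(x)$. We use only two immediate consequences:

$$
\frac1{p_m(a\mid x)}\le K+\gamma_m\hat\Delta_m(x,a)\quad\text{for all }a,
\qquad
\sum_a p_m(a\mid x)\hat\Delta_m(x,a)\le\frac K{\gamma_m}. \tag{2}
$$

The prediction error is denoted by $e_m=\hat\mu_m-\mu$.

## 4. Theory

### 4.1. Regularity Conditions

Our general bound needs no further conditions. Two premises turn it into (1), and LCD rely on both.

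**Condition 1** (Oracle Rate). $\mathcal E_m=\tilde O(d/n_{m-1})$.

LCD substitute this rate in the final display of their Appendix E. We examine it in §4.3.

**Condition 2** (Cold Start Accuracy). $\mathbb E_x\frac1K\sum_a e_{m_0}(x,a)^2\le\mathcal E_{m_0}$.

This says that the cold-start data are as informative as a sample with uniformly chosen arms. It is implicit in LCD's Appendix C.2, which applies a random-design error bound to the $N$ samples of each arm. Their regret induction does not address the transition between stages, since it starts from an epoch with $\gamma_1=1$ that RCB never runs.

We measure any failure of Condition 2 by
$$
\zeta=\Big(\mathbb E_x\max_a|e_{m_0}(x,a)|-\frac{34K}{\gamma_{m_0}}\Big)_+ .
$$

### 4.2. Regret Upper Bound

**Theorem 1** (Regret Decomposition). *Fix $\beta$, the outcome of the cold start, and a horizon $T>T_{\rm cold}$. For any oracle satisfying Definition 1, with probability at least $1-\delta$,*

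$$
\mathcal R(T)\le T_{\rm cold}+54N\zeta+92\sum_{t=T_{\rm cold}+1}^{T}\frac K{\gamma_{m(t)}}+\sqrt{2T'\log(2/\delta)}. \tag{3}
$$

*If $\mathcal E_m\le C/n_{m-1}$ for $m_0\le m\le m(T)$, the third term is at most $92\sqrt{KCT'}$. Under Condition 2, $\zeta=0$. Hence, under Conditions 1 and 2,*
$$
\mathcal R(T)\le T_{\rm cold}+\tilde O\Big(\sqrt{Kd\,(T-T_{\rm cold})}\Big).
$$

The theorem holds for each $\beta$, and therefore under any prior. The corresponding bound in LCD (their Lemma 11) has $206$ in place of $92$, and a deviation term twice as large.

**Remark 1** (Arbitrary Cold Start). If $\hat\mu_{m_0}$ takes values in $[0,1]$, then $\zeta\le1$. Without Condition 2, the first two terms of (3) are therefore at most $(1+54/K)\,T_{\rm cold}$.

### 4.3. Dependence on the Number of Arms

Suppose $\mathbb E_x[xx^\top]\succeq\phi_0I$, which is LCD's Assumption 3. They use the ridge regression rate $O(\sigma^2d/(\phi_0n))$ as the oracle's error bound.

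That rate concerns one regression, whereas RCB fits $K$ regressions from the same $n$ samples. Lemma 1 in Appendix B gives the valid bound $\tilde O(Kd/n)$. It has two consequences.

- If $K\le1/\phi_0$, then $Kd/n\le d/(\phi_0n)$. Ridge regression then satisfies Condition 1, with the same dependence on $\phi_0$ as in LCD. This covers every $K\le d$, because $d\phi_0\le\mathbb E_x\|x\|^2\le1$.
- For arbitrary $K$, Theorem 1 gives learning regret $\tilde O(K\sqrt{dT'})$, with no dependence on $\phi_0$.

No proof can remove the extra $\sqrt K$ in general, as long as $\gamma_m$ comes from a valid error bound.

**Proposition 1** (Many Arms). *Let $d=1$ and $x\equiv1$, and let rewards be Bernoulli. Suppose the oracle takes values in $[0,1]$ and satisfies Definition 1 for every $\beta\in[0,1]^K$. If $N\ge K$ and $T'\ge\max(K^2,2N)$, the expected regret of the exploitation stage is at least*
$$
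\frac{\sqrt{T'}}{65}\sum_a\Delta(1,a).
$$

This is of order $K\sqrt{T'}$ whenever the average gap is bounded below. So (1) cannot hold uniformly in $K$ without a premise such as Condition 1.

One can instead keep LCD's numerical choice $\gamma_m\asymp\sqrt{Kn_{m-1}/d}$ as a tuning rule, whether or not it comes from a valid error bound. Their Gaussian priors then give the stated rate in expectation. A Gaussian prior must be truncated to be compatible with bounded rewards.

**Theorem 2** (Bayesian Regret). *Suppose $\mathbb E_x[xx^\top]\succeq\phi_0I$. Let the prior be a product of Gaussians with covariances $\succeq s^2I$, conditioned on an event of probability at least $1/2$ on which the bounds of §2 hold. Run RCB with the ridge predictors of Lemma 1, clipped to $[0,1]$, and with $\gamma_m=c\sqrt{Kn_{m-1}/d}$ for a constant $c>0$. Then, on $\{T_{\rm cold}<T\}$,*
$$
\mathbb E[\mathcal R(T)\mid T_{\rm cold}]\le(1+4/K)\,T_{\rm cold}+\tilde O\big(\sqrt{KdT'}\big),
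$$
*where the hidden factor also depends on $s$ and $c$.*

The proof of Theorem 1 uses none of the results in this subsection.

## 5. Conclusion

The regret analysis of RCB reduces to a scalar recursion once each arm's prediction error is measured against its true gap. The argument uses only the two inequalities in (2), so it applies to any sampling rule that satisfies them, and it does not use linearity of the rewards. It also shows where the dimension and the cold start enter: through the oracle rate and the initial value of the recursion.

## A. Related Works

**Incentivized Exploration.** The model comes from Kremer et al. (2014) and Mansour et al. (2020). The latter hide exploration among greedy recommendations, as the cold start does. The algorithm RCB and statement (1) are due to LCD.

**Inverse Gap Sampling.** Abe and Long (1999) introduced the sampling rule. Foster and Rakhlin (2020) analyzed it with online oracles, and our AM–GM step is the one used in their analysis. Simchi-Levi and Xu (2022) proved the offline-oracle bound and isolated the properties (2). Up to constants and the treatment of the cold start, inequality (3) is their result. Our contribution is its proof.

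**Earlier Proof Techniques.** The principle that a poor policy needs only a rough estimate underlies Agarwal et al. (2014). Qian et al. (2024, Lemma 5.1) bound a policy's value error by a fraction of its estimated regret in the previous epoch, plus a remainder.

The closest earlier proof is that of Qin and Zhang (2026, Appendix B.4). It already works one context at a time, and it covers more general action spaces than ours. Attias et al. (2026) also argue at a fixed context, for exponential policy updates. To our knowledge, the potential (4) and its one-step recursion (6) are new.

**Auxiliary Results.** Lemma 1 combines two standard concentration bounds. Proposition 1 uses Assouad's method (see Tsybakov, 2009). Theorem 2 uses the known fact that greedy loss is quadratic in the estimation error under a margin condition (Goldenshluger and Zeevi, 2013). Rusmevichientong and Tsitsiklis (2010) balance such a quadratic loss against forced exploration.

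## B. Prediction Error of Ridge Regression with Random Design

Take $n$ samples as in Definition 1. For an arm $a$, put
$$
w_j=x_j\mathbf 1\{a_j=a\},\qquad V=I+\sum_jw_jw_j^\top,\qquad \hat\beta_a=V^{-1}\sum_jw_j\,y_j(a_j).
$$

**Lemma 1.** *Let $\ell=\lceil8\log(2Kd/\delta)\rceil$ and*
$$
h=2\ell\Big(1+\sigma\sqrt{d\log(1+n)+2\log(2K/\delta)}\Big)^2 .
$$
*With probability at least $1-\delta$, every arm $a$ satisfies*
$$
\mathbb E_x\big[p(a\mid x)\,(x^\top(\hat\beta_a-\beta_a))^2\big]\le h/n .
$$
*In particular, Definition 1 holds with $\mathcal E_\delta(n)=Kh/n=\tilde O(Kd/n)$.*

*Proof.* We use two published facts.

(i) *Abbasi-Yadkori et al. (2011, Theorem 2).* For ridge regression with unit penalty, conditionally $\sigma$-subgaussian noise and $\|\beta_a\|\le1$, with probability at least $1-\delta'$,
$$
\|\hat\beta_a-\beta_a\|_V\le1+\sigma\sqrt{\log\det V+2\log(1/\delta')}.
$$

(ii) *Tropp (2012, Theorem 1.1).* Suppose independent positive semidefinite $d\times d$ matrices have norms at most $1/\ell$ and expectations summing to $I$. Then their sum is $\succeq I/2$ with probability at least $1-de^{-\ell/8}$.

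Let $M=\ell I+n\,\mathbb E[w_1w_1^\top]$. Apply (ii) to the matrices $M^{-1/2}w_jw_j^\top M^{-1/2}$ together with $\ell$ copies of $M^{-1}$. With probability at least $1-\delta/(2K)$,
$$
\ell V\succeq\ell I+\sum_jw_jw_j^\top\succeq\tfrac12M\succeq\tfrac n2\,\mathbb E_x[p(a\mid x)xx^\top].
$$
The error of arm $a$ is then at most $(2\ell/n)\|\hat\beta_a-\beta_a\|_V^2$. Apply (i) with $\delta'=\delta/(2K)$ and $\det V\le(1+n)^d$, and take a union bound over the arms. ∎

The choice $\mathcal E_m=\sup_{k\ge m}\mathcal E_{\delta/(2k^2)}(n_{k-1})$ is nonincreasing and has the same order. Clipping predictions to $[0,1]$ can only reduce their error.

## C. Proof of No Regret Learning

### C.1. Key Lemma

Fix a covariate $x$ and omit it from the notation. Define

$$
\Phi_m=\max_a\Big\{|e_m(a)|-\tfrac14\Delta(a)\Big\},\qquad
v_m=\sum_ap_m(a)\,e_{m+1}(a)^2. \tag{4}
$$

Taking $a=a^*$ shows that $\Phi_m\ge0$. The oracle controls the average of $v_m$ over $x$. The next lemma is deterministic.

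**Lemma 2** (Contraction). *For every $m\ge m_0$,*

$$
\sum_ap_m(a)\Delta(a)\le\frac43\Big(\frac K{\gamma_m}+2\Phi_m\Big), \tag{5}
$$

$$
\gamma_{m+1}\Phi_{m+1}\le\frac25\,\gamma_m\Phi_m+\frac K5+\frac54\,\gamma_{m+1}^2v_m. \tag{6}
$$

*Proof.* By (4), every arm satisfies $\hat\mu_m(a)\le\mu(a)+\frac14\Delta(a)+\Phi_m\le\mu(a^*)+\Phi_m$. Also $\hat\mu_m(a^*)\ge\mu(a^*)-\Phi_m$. The maxima of $\hat\mu_m$ and $\mu$ therefore differ by at most $\Phi_m$, and

$$
|\hat\Delta_m(a)-\Delta(a)|\le\Phi_m+|e_m(a)|\le2\Phi_m+\tfrac14\Delta(a). \tag{7}
$$

In particular, $\frac34\Delta(a)\le\hat\Delta_m(a)+2\Phi_m$. Averaging over $a\sim p_m$ and using (2) gives (5).

Next apply AM–GM, then (2), then (7). For every arm $a$,
$$
\begin{aligned}
\gamma_{m+1}|e_{m+1}(a)|
&\le\frac1{5p_m(a)}+\frac54\gamma_{m+1}^2\,p_m(a)\,e_{m+1}(a)^2\\
&\le\frac{K+\gamma_m\hat\Delta_m(a)}5+\frac54\gamma_{m+1}^2v_m\\
&\le\frac K5+\frac14\gamma_m\Delta(a)+\frac25\gamma_m\Phi_m+\frac54\gamma_{m+1}^2v_m .
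\end{aligned}
$$
Subtract $\frac14\gamma_{m+1}\Delta(a)$, use $\gamma_m\le\gamma_{m+1}$, and maximize over $a$. This gives (6). ∎

### C.2. Proof of Theorem 1

**Step 1: the recursion.** Given the history before epoch $m$, the samples of that epoch are i.i.d. with kernel $p_m$. Since $\sum_{k\ge2}k^{-2}<1$, Definition 1 and a union bound show that, with probability at least $1-\delta/2$,
$$
\gamma_{m+1}^2\,\mathbb E_xv_m\le\gamma_{m+1}^2\,\mathcal E_{m+1}=16K\qquad\text{for all }m\ge m_0 .
$$

Work on this event and put $z_m=\gamma_m\mathbb E_x\Phi_m$. Averaging (6) over $x$ gives $z_{m+1}\le\frac25z_m+20.2K$, so
$$
z_{m+1}-34K\le\tfrac25\,(z_m-34K).
$$
The definition of $\zeta$ gives $z_{m_0}-34K\le\gamma_{m_0}\zeta$. Hence $z_m\le34K+(2/5)^{m-m_0}\gamma_{m_0}\zeta$.

By (5) and $\gamma_{m_0}\le\gamma_m$, the conditional expected regret of a round in epoch $m$ satisfies
$$
r_m:=\mathbb E_x\sum_ap_m(a\mid x)\Delta(x,a)\le\frac{4(K+2z_m)}{3\gamma_m}\le\frac{92K}{\gamma_m}+\frac83\Big(\frac25\Big)^{m-m_0}\zeta .
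$$

**Step 2: summation.** Epoch $m$ has fewer than $4N\cdot2^{m-m_0}$ rounds. The terms containing $\zeta$ therefore total at most
$$
\frac{32}3N\zeta\sum_{k\ge0}(4/5)^k\le54N\zeta .
$$

Each cold-start round costs at most $1$. In an exploitation round, the regret lies in $[-1,1]$ and has conditional mean $r_{m(t)}$. By the Azuma–Hoeffding inequality, the sum of these $T'$ terms exceeds $\sum_tr_{m(t)}+u$ with probability at most $e^{-u^2/(2T')}$. Taking $u=\sqrt{2T'\log(2/\delta)}$ proves (3).

**Step 3: the stated rate.** If the $j$-th exploitation round lies in epoch $m$, then $j<2^m=4n_{m-1}$. Hence

$$
\sum_{t=T_{\rm cold}+1}^T\frac1{\sqrt{n_{m(t)-1}}}\le\sum_{j=1}^{T'}\frac2{\sqrt j}\le4\sqrt{T'}. \tag{8}
$$

If $\mathcal E_m\le C/n_{m-1}$, then $K/\gamma_m\le\frac14\sqrt{KC/n_{m-1}}$. By (8), the third term of (3) is at most $92\sqrt{KCT'}$.

Finally, under Condition 2,
$$
\mathbb E_x\max_a|e_{m_0}(x,a)|\le\Big(\mathbb E_x\sum_ae_{m_0}(x,a)^2\Big)^{1/2}\le\sqrt{K\mathcal E_{m_0}}=\frac{4K}{\gamma_{m_0}},
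$$
so $\zeta=0$. ∎

## D. Proofs for the Dependence on the Number of Arms

### D.1. Proof of Proposition 1

We first show that $\mathcal E_\delta(n)\ge K/(256n)$ whenever $n\ge K$ and $\delta\le1/8$. Use the uniform kernel, and draw $\beta$ uniformly from $\{\frac12,\frac12+\theta\}^K$, where $\theta^2=K/(8n)$.

Changing one coordinate changes the law of the sample by a KL divergence of at most
$$
\frac nK\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\theta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\frac{4n\theta^2}K=\frac12 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Any guess of that coordinate is therefore wrong with probability at least $1/4$.

Now round each prediction to the nearer of the two values. A wrong coordinate has squared error at least $\theta^2/4$. So, with probability at least $7/8$, the fraction of wrong coordinates is at most $4\mathcal E_\delta(n)/\theta^2$. Taking expectations gives $\frac14\le4\mathcal E_\delta(n)/\theta^2+\frac18$, which proves the claim.

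Every epoch that starts by time $T$ has $K\le N\le n_{m-1}\le\max(2N,T')=T'$ and $\delta/(2m^2)\le1/8$. The claim gives $\gamma_m\le64\sqrt{T'}$. Since $\hat\Delta_m\le1$ and $K\le\sqrt{T'}$, inequality (2) gives $p_m(a\mid1)\ge1/(65\sqrt{T'})$ for every arm. Multiply by $\Delta(1,a)$ and sum over the arms and the $T'$ rounds. ∎

### D.2. Proof of Theorem 2

The time $T_{\rm cold}$ depends only on the covariates, the prior means and the platform's coins. Conditioning on it therefore leaves the law of $\beta$ unchanged.

**Step 1: near ties are rare.** For $v>0$, let $A_v$ be the event that some arm has $0<\Delta(x,a)\le v\|x\|$. It is empty if $x=0$, so fix $x\ne0$.

Under the untruncated prior, $\mu(x,a)/\|x\|=\nu_a+s_ag_a$, where $s_a\ge s$ and the $g_a$ are independent standard normals. For each $a$, consider the event that arm $a$ leads all others by more than $v\|x\|$. Shifting $g_a$ by $v/s_a$ turns it into the event $\{a^*=a\}$. Summing the resulting Gaussian changes of measure over $a$ gives
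$$
\Pr(A_v^c)=\mathbb E\exp\Big(-\frac{v\,g_{a^*}}{s_{a^*}}-\frac{v^2}{2s_{a^*}^2}\Big)\ge1-\frac vs\sqrt{2\log(2K)}-\frac{v^2}{2s^2}.
$$
Here we used $e^u\ge1+u$ and $\mathbb E\max_a|g_a|\le\sqrt{2\log(2K)}$.

Thus $\Pr(A_v)\le3(v/s)\sqrt{\log(2K)}$ for $v\le s$, and this bound is trivial for $v>s$. Truncation at most doubles the probability.

**Step 2: one epoch.** Let $m>m_0$ and $n=n_{m-1}$. We show that a round of epoch $m$ has expected regret $\tilde O(\sqrt{Kd/n})$. This is trivial for $n<Kd$, so assume $n\ge Kd$.

By (2) and clipping, $p_{m-1}\ge1/(K+\gamma_m)$. Apply Lemma 1 with $\delta=1/n$ and use the eigenvalue bound. With probability at least $1-1/n$,
$$
\max_a\|\hat\beta_a-\beta_a\|^2\le u^2:=\frac{(K+\gamma_m)\,h}{\phi_0\,n}=\tilde O\Big(\sqrt{Kd/n}\Big).
$$

On this event, $\Delta(x,a)\le\hat\Delta_m(x,a)+2u\|x\|$. Separating the arms according to whether $\Delta(x,a)>4u\|x\|$ gives
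$$
\Delta(x,a)\le2\hat\Delta_m(x,a)+4u\,\mathbf 1_{A_{4u}} .
$$
The number $u$ is deterministic, and $A_{4u}$ depends only on $(x,\beta)$. By (2) and Step 1, the expected regret of the round is at most
$$
\frac{2K}{\gamma_m}+\frac{96\,u^2\sqrt{\log(2K)}}s+\frac1n=\tilde O\Big(\sqrt{Kd/n}\Big).
$$

**Step 3: summation.** The cold start and epoch $m_0$ together cost at most $T_{\rm cold}+4N\le(1+4/K)\,T_{\rm cold}$. By Step 2 and (8), the remaining rounds cost $\tilde O(\sqrt{KdT'})$ in expectation. ∎
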